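# Identifiability for Locally Isotropic Paciorek–Schervish Kernels with a Holomorphic Base

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-stationary Gaussian processes (GPs) are often built by letting the variance and lengthscale of a base kernel depend on location, and the fitted functions are then interpreted. Such an interpretation presupposes that they are identifiable. For holomorphic kernels, identifiability is understood in the stationary case, and the non-stationary case was left open. This paper settles it for locally isotropic Paciorek–Schervish kernels on a cube of dimension at least two. The base may be any Gaussian scale mixture that is holomorphic near zero, and the variance and lengthscale may be any positive continuous functions. We prove that two such GPs are equivalent only if their kernels are equal. Both functions and the whole base are therefore identifiable, up to one constant rescaling. In dimension one, the conclusion holds if the lengthscale is nowhere analytic, and it holds within the squared exponential family if the squared lengthscale is meromorphic on the plane. Explicit rational quadratic examples show that it can fail in dimension one, and for matrix-valued lengthscales in dimension three.

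## 1 Introduction

Gaussian processes are standard models in spatial statistics, time series analysis and machine learning, partly because their kernel parameters can be interpreted. The variance measures the size of the fluctuations, and the lengthscale measures how far they extend. In heterogeneous media, such as tissue or terrain, neither quantity is expected to be constant.

A common remedy goes back to Gibbs (1997), Higdon et al. (1999) and Paciorek and Schervish (2006). One replaces the two numbers by functions $\sigma(x)$ and $\ell(x)$ on a domain in $\mathbb R^p$, and sets

$$
K(x,x')=\sigma(x)\sigma(x')\left(\frac{2\ell(x)\ell(x')}{\ell(x)^2+\ell(x')^2}\right)^{p/2}k\left(\frac{|x-x'|^2}{\ell(x)^2+\ell(x')^2}\right).\tag{1}
$$

Here $k$ is a base such as the squared exponential (SE) or rational quadratic (RQ). Heinonen et al. (2016) infer both functions for the SE base, together with a location-dependent noise level. Dunlop et al. (2018) use kernels of this type as layers of deep GPs.

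Can a change in $\ell$ be hidden by a change in $\sigma$, or in $k$? For the Matérn base with $p\le3$ it can, even when both functions are constant (Zhang, 2004). Qaqish and Li (2025) showed that holomorphic kernels behave differently. They characterized equivalence for all stationary kernels holomorphic near zero, and deduced that the constant parameters of SE and RQ are identifiable. They listed the non-stationary extension as an open problem.

Their argument continues the process analytically to $\mathbb R^p$ and then compares spectral measures. Neither step is available for Equation (1). There is no spectral measure, and when $\ell$ is merely continuous, the kernel need not be differentiable.

This paper proves that equivalence nevertheless forces equality of the kernels when $p\ge2$ and the base is holomorphic (Theorem 3.4). No parametric form is assumed for $\sigma$, $\ell$ or $k$. The idea is to treat $\ell^2$ as an additional complex coordinate. An equivalence between two GPs then extends from the graph of $\ell^2$ to a complex analytic set of dimension at least $p$. If $p\geq2$, one can move inside this set while holding the lengthscale fixed. The maximum principle then recovers the stationary comparison at each location.

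Section 2 gives definitions and reviews earlier work. Section 3 states the identifiability results, Section 4 shows where they stop, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Background

### 2.1 Gaussian processes

Throughout, $\Omega\subset\mathbb R^p$ is a fixed closed cube of positive side length. All GPs are real and have mean zero, so a kernel $K$ on $\Omega\times\Omega$ determines a Gaussian law on $\mathbb R^\Omega$. The functions $\sigma,\ell:\Omega\to(0,\infty)$ are always continuous.

### 2.2 Kernels

**Definition 1** (Base). *A base is a function $k(u)=\int e^{-su}\mu(ds)$, $u\ge0$, where $\mu$ is a probability measure on $(0,\infty)$. Put*

$$M(r)=\int e^{sr}\mu(ds),\qquad a=\sup\{r\ge0:M(r)<\infty\}.$$

*The base is called holomorphic if $a>0$.*

Equation (1) is positive semidefinite for every base. The condition $a>0$ says that $k$ extends holomorphically to a disc around zero. Table 1 gives the two main examples. Convex combinations, products and rescalings of holomorphic bases are again holomorphic. Matérn bases have $a=0$.

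Table 1: Two holomorphic bases

| Name | $k(u)$ | $\mu$ | $M(r)$ for $r<a$ | $a$ |
|---|---|---|---|---|
| SE | $e^{-u}$ | point mass at $1$ | $e^r$ | $\infty$ |
| RQ | $(1+u/\alpha)^{-\alpha}$ | gamma, shape $\alpha$, mean $1$ | $(1-r/\alpha)^{-\alpha}$ | $\alpha$ |

Equation (1) has one evident redundancy. For a constant $b>0$, replacing $(\ell,k)$ by $(b\ell,k(b^2\,\cdot))$ does not change $K$.

### 2.3 Identifiability

We write $K\equiv\tilde K$ if the two Gaussian laws are mutually absolutely continuous. Otherwise they are orthogonal (Feldman, 1958; Hájek, 1958).

**Definition 2** (Identifiability). *In a family $(K_\theta)$, a quantity $g(\theta)$ is identifiable if $K_\theta\equiv K_{\tilde\theta}$ implies $g(\theta)=g(\tilde\theta)$. It is microergodic if the converse implication also holds.*

These are the notions used by Qaqish and Li (2025). Here $\theta$ will include functions. We use the following form of the Feldman–Hájek theorem (Stein, 1999, Section 4.2).

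**Lemma 2.1.** *Let $K(x,x')=\langle f_x,f_{x'}\rangle$ and $\tilde K(x,x')=\langle\tilde f_x,\tilde f_{x'}\rangle$ be real kernels, and let $H_0,\tilde H_0$ be the closed spans of the two families of vectors. Then $K\equiv\tilde K$ if and only if $f_x\mapsto\tilde f_x$ extends to a bounded invertible operator $A:H_0\to\tilde H_0$ with $A^*A-I$ Hilbert–Schmidt.*

The closest non-stationary results concern fields of finite smoothness. Anderes and Chatterjee (2009) recover a planar deformation of a non-differentiable field from quadratic variations. Bolin and Kirchner (2023) characterize equivalence for Whittle–Matérn fields with variable coefficients, using their elliptic operators. For the SE base, Qaqish et al. (2026) obtain sharp likelihood asymptotics with constant parameters. We know of no earlier equivalence criterion for Equation (1) with a holomorphic base and unknown functions $\sigma,\ell$.

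Two ideas from operator theory are related to our method. Davidson et al. (2015) show that isomorphisms of multiplier algebras induce holomorphic maps between analytic varieties. Ikeda et al. (2022) prove rigidity of bounded composition operators for analytic stationary kernels. We do not use their theorems.

## 3 Theory

Most results below assume the following.

**Condition (D).** *Either $p\ge2$, or $p=1$ and $\ell$ is real-analytic on no subinterval of $\Omega$.*

Thus (D) places no restriction on $\ell$ in spatial problems. We begin with the individual bases.

**Theorem 3.1.** *Under (D), the microergodic function of Equation (1) is $(\sigma(\cdot),\ell(\cdot))$ for the SE base, and $(\sigma(\cdot),\ell(\cdot),\alpha)$ for the RQ bases.*

The next model combines the non-periodic ingredients of the Mauna Loa kernel of Rasmussen and Williams (2006). They share one variance function and one lengthscale function, and the noise level also varies.

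**Theorem 3.2.** *Let $K$ be given by Equation (1) with*

$$k(u)=w_1e^{-u}+w_2e^{-\beta u}+w_3(1+\delta u/\alpha)^{-\alpha},$$

*where $\beta>1$, $\delta,\alpha>0$, and the weights are positive with sum one. Let $\eta\geq0$ be continuous. Under (D), the functions $\sigma,\ell,\eta$ and all the constants are identifiable in the family $K(x,x')+\eta(x)^21_{\{x=x'\}}$.*

Both statements follow from a result in which the base is also nonparametric. From now on, $K$ and $\tilde K$ are given by Equation (1), with data $(\sigma,\ell,k)$ and $(\tilde\sigma,\tilde\ell,\tilde k)$. The key step turns a global inequality between the kernels into an inequality at each location.

**Theorem 3.3** (Pointwise comparison). *Let $k$ be holomorphic, and let (D) hold for $\ell$ or for $\tilde\ell$. If $CK-\tilde K$ is positive semidefinite for a constant $C$, then for every $x\in\Omega$ and $0\le\rho<a\ell(x)^2$,*

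$$
\tilde\sigma(x)^2\,\tilde M\left(\frac{\rho}{\tilde\ell(x)^2}\right)\le C\,\sigma(x)^2\,M\left(\frac{\rho}{\ell(x)^2}\right).\tag{2}
$$

To read Equation (2), freeze the parameters at $x$ and evaluate the two resulting stationary kernels at an imaginary lag. The domination survives, with the same constant. For two SE bases, letting $\rho\to\infty$ gives $\tilde\ell\ge\ell$ everywhere.

Our main result is the following.

**Theorem 3.4.** *Let $k$ be a holomorphic base, let $\tilde k$ be any base, and assume (D). The following are equivalent.*

1. *$K\equiv\tilde K$.*
2. *$K=\tilde K$ on $\Omega\times\Omega$.*
3. *For some constant $b>0$, we have $\tilde\sigma=\sigma$, $\tilde\ell=b\ell$ and $\tilde k(u)=k(b^2u)$ for all $u\ge0$.*

In particular, if holomorphic bases are normalized by $k'(0)=-1$, then under (D) the whole triple $(\sigma,\ell,k)$ is microergodic. For constant $\sigma,\ell,\tilde\sigma,\tilde\ell$, this is the Gaussian scale mixture case of Theorem 3.4 in Qaqish and Li (2025).

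Condition (D) leaves out analytic lengthscales in dimension one. For the SE base, a different argument covers the usual choices.

**Theorem 3.5.** *Let $p=1$, let both bases be SE, and let $t=\ell^2$ be real-analytic on $\Omega$. Suppose that one of the following holds.*

1. *$t$ is constant.*
2. *$t$ continues analytically along a path from $\Omega$ to a non-real point $z_*$, with $\operatorname{Re}t>0$ before the endpoint, $\operatorname{Re}t(z_*)=0$ and $t'(z_*)\neq0$.*

*Then $K\equiv\tilde K$ implies $\tilde\sigma=\sigma$ and $\tilde\ell=\ell$. One of the two conditions holds whenever $\ell^2$ extends meromorphically to $\mathbb C$.*

The functions $\sigma,\tilde\sigma,\tilde\ell$ are still only assumed continuous. The theorem covers every entire $\log\ell$, including polynomials and sample paths of a stationary SE process. Equivalence passes to subintervals, so it also covers the case where $\log\ell$ is a continuous spline or a ReLU network.

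## 4 Counterexamples

The Matérn example shows that holomorphy cannot be dropped from Theorem 3.4. This section shows that Condition (D) and local isotropy cannot be dropped either. Both examples use the RQ base with $\alpha=1/2$, that is, $k(u)=(1+2u)^{-1/2}$.

### 4.1 Dimension one

**Theorem 4.1.** *On $\Omega=[0,1/2]$, put $\psi(x)=(2x-1)/(2-x)$ and*

$$
\ell^2=2(1-x^2),\quad \sigma^4=\frac1{1-\psi^2},\qquad
\tilde\ell^2=2(1-x^2)+\frac{1+x}{1-x},\quad \tilde\sigma^4=\frac{3}{(1-\psi^2)(2+\psi^2)}.
$$

*With $k=\tilde k$ as above, $K\equiv\tilde K$ and $K\ne\tilde K$.*

So variance and lengthscale can compensate for each other in dimension one, even when all the functions involved are analytic.

### 4.2 Matrix-valued lengthscales

For a field $\Sigma(x)$ of positive definite matrices, the Paciorek–Schervish correlation is

$$
K_\Sigma(x,x')=\frac{(\det\Sigma\,\det\Sigma')^{1/4}}{\det\big((\Sigma+\Sigma')/2\big)^{1/2}}\;k\big(d^\top(\Sigma+\Sigma')^{-1}d\big),
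$$

where $d=x-x'$, $\Sigma=\Sigma(x)$ and $\Sigma'=\Sigma(x')$.

**Theorem 4.2.** *Let $p=3$ and $k(u)=(1+2u)^{-1/2}$. For a positive function $h$, define*

$$
\Sigma_h(x)=L(x)\operatorname{diag}\big(1,h(x),h(x)\big)L(x)^\top,\qquad
L(x)=\begin{pmatrix}1&-2x_3&2x_2\\0&1&0\\0&0&1\end{pmatrix}.
$$

*Then $K_{\Sigma_h}=K_{\Sigma_{1/h}}$.*

Here the two covariance functions coincide, so even independent replicates cannot separate the two fields.

## 5 Discussion

In dimension at least two, a holomorphic base allows no trade-off between variance, scalar lengthscale and base, apart from a constant rescaling. Hence, in any submodel of Equation (1) with such bases, identifiability reduces to checking that different parameters give different kernels.

The proof uses only compactness of $A^*A-I$, which is weaker than the Hilbert–Schmidt property. Up to a scalar factor, compactness is the covariance condition that Kirchner and Bolin (2022) associate with uniformly asymptotically optimal kriging.

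Identifiability is necessary for consistent estimation, but we prove no consistency result. The full class is in fact too large for one. To see this, take independent stationary SE processes $Z_1,Z_2$ with lengthscales $1$ and $2$. With positive probability, both are positive on $\Omega$. Given a positive $Z_2$, the product $Z_1Z_2$ has parameters $(\sigma,\ell)=(Z_2,1)$. Given a positive $Z_1$, it has parameters $(Z_1,2)$. No estimator of $\ell$ can converge to both values on that event, so estimation needs a smaller model.

Three cases remain open: analytic lengthscales for the one-dimensional SE base outside Theorem 3.5, matrix-valued lengthscales for the SE base, and sums of kernels with unrelated parameter functions.

## Appendix A: Proofs

The general results, Theorems 3.3 and 3.4, come first, since the applications depend on them.

### A.1 Preliminary lemmas

For $(z,t)\in\mathbb C^p\times\mathbb C$, write $y=\operatorname{Im}z$ and $\tau=\operatorname{Re}t$. When $\tau>0$, put $r=2|y|^2/\tau$. Likewise $\tilde\tau=\operatorname{Re}\tilde t$. The product $z\cdot z'=\sum_jz_jz'_j$ is bilinear. Define

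$$e_{z,t}(\omega,s)=\exp\big(2i\sqrt s\,\omega\cdot z-t|\omega|^2\big),\qquad(\omega,s)\in\mathbb R^p\times(0,\infty).$$

Let $H=L^2(\pi^{-p/2}d\omega\,\mu(ds))$. Gaussian integration gives

$$
\|e_{z,t}\|_H^2=N(|y|,\tau):=\begin{cases}(2\tau)^{-p/2}M(2|y|^2/\tau),&\tau>0,\\ \infty,&\tau\le0.\end{cases}\tag{3}
$$

Define $\tilde H$ and $\tilde N$ in the same way from $\tilde\mu$. If $e_{z,t}\in H$, $x'$ is real and $t'>0$, then

$$
\langle e_{z,t},e_{x',t'}\rangle_H=(t+t')^{-p/2}\int\exp\left(-s\,\frac{(z-x')\cdot(z-x')}{t+t'}\right)\mu(ds).\tag{4}
$$

If $a>0$, let $D$ be the open set $\{\tau>0,\ r<a\}$. The map $(z,t)\mapsto e_{z,t}$ is holomorphic from $D$ to $H$, because it is pointwise holomorphic and locally bounded in norm.

Put $t(x)=\ell(x)^2$ and $\gamma(x)=\sigma(x)(2t(x))^{p/4}$. By Equation (4), $K$ is the Gram kernel of the vectors $f_x=\gamma(x)e_{x,t(x)}$. Let $H_0$ be their closed complex span. With the same notation for $\tilde K$, the map $f_x\mapsto\tilde f_x$ reads

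$$
Ae_{x,t(x)}=c(x)\,e_{x,\tilde t(x)},\qquad c(x)=\tilde\gamma(x)/\gamma(x).\tag{5}
$$

We use the following standard facts about analytic subsets of an open set in $\mathbb C^n$ (Chirka, 1989).

- **(F1)** The common zero set of any family of holomorphic functions is analytic. It has countably many irreducible components, each closed, analytic and of pure dimension.
- **(F2)** If a set of pure dimension $d$ is cut by one holomorphic equation, the result has dimension at least $d-1$ at each of its points.
- **(F3)** Compact analytic sets are finite. A holomorphic function on an analytic set is constant near any local maximum of its modulus.
- **(F4)** A holomorphic image of an analytic set of dimension at most $d$ lies in countably many complex submanifolds of dimension at most $d$.
- **(F5)** Let $Y$ have pure dimension $d$, let $f:Y\to\mathbb C^p$ be holomorphic, and let $w$ be isolated in its fibre. Then $d\le p$. If $d=p$, then $f(Y)$ is a neighbourhood of $f(w)$.

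**Lemma A.1.** *Let $W$ be an analytic subset of an open set in $\mathbb C^p\times\mathbb C^m$ that contains the graph of a continuous map $u:\Omega\to\mathbb C^m$. If $p=1$, assume that some coordinate of $u$ is real-analytic on no interval. Then, for a dense set of $x\in\Omega$, the point $(x,u(x))$ lies on a component of $W$ of dimension at least $\max(p,2)$.*

*Proof.* Let $p\ge2$. By (F4), the components of dimension less than $p$ project into countably many submanifolds of $\mathbb C^p$ of dimension less than $p$. Locally, each lies in the zero set of a nonzero holomorphic function. So each meets $\mathbb R^p$ in a null set.

Let $p=1$. The components of dimension at most one are covered by countably many sets of two kinds: sets on which $z$ is constant, and graphs of holomorphic maps over discs. By assumption, $u$ agrees with each such map only on a nowhere dense set. Baire's theorem finishes the proof. ∎

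**Lemma A.2.** *Let $X$ be an analytic subset of an open set in $\mathbb C^p\times\mathbb C^m$, without isolated points. Let $F$ be holomorphic on $X$, and let $R>0$. Suppose that $\{w\in X:|y|\le R,\ |F(w)|\ge\delta\}$ is compact for every $\delta>0$. If $w_0\in X$ has $y=0$ and $F(w_0)\ne0$, then some $w_1\in X$ has $|y|=R$ and $|F(w_1)|\ge|F(w_0)|$.*

*Proof.* The maximum of $|F|$ on $X\cap\{|y|\le R\}$ is attained on a nonempty compact set $E$. Suppose that $E$ misses $\{|y|=R\}$. Then $E$ is open in $X$ by (F3). So $E$ is a compact analytic set without isolated points, which contradicts (F3). ∎

Say that a sequence $(z_n,t_n)$ *escapes* if it eventually leaves every compact subset of $\mathbb C^p\times\{\operatorname{Re}t>0\}$. Write $\hat e_{z,t}=e_{z,t}/\|e_{z,t}\|_H$.

**Lemma A.3.** *Suppose that $(z_n,t_n)\in D$ escapes and has $r\le r_0<a$. Then $\langle\hat e_{z_n,t_n},f\rangle\to0$ for every $f\in H_0$.*

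*Proof.* It suffices to take $f=e_{x',t'}$ with $x'$ real and $t'>0$. Write $\zeta=t+t'=\zeta_1+i\zeta_2$ and $z-x'=\xi+iy$. Completing the square gives

$$Q:=\operatorname{Re}\frac{(z-x')\cdot(z-x')}{\zeta}=\frac{\zeta_1}{|\zeta|^2}\Big|\xi+\frac{\zeta_2}{\zeta_1}y\Big|^2-\frac{|y|^2}{\zeta_1}\ge-\frac{r_0}2.$$

By Equations (3) and (4), and since $M\geq1$ on $[0,a)$,

$$|\langle\hat e_{z,t},f\rangle|\le\frac{(2\tau)^{p/4}}{|t+t'|^{p/2}}\int e^{-sQ}\mu(ds).$$

The integral is at most $M(r_0/2)$. The factor before it tends to zero if $\tau\to0$ or $|t|\to\infty$.

It remains to treat subsequences along which $t_n$ converges in the open half-plane. Then $y_n$ is bounded and $|\xi_n|\to\infty$, so $Q\to\infty$. The integral tends to zero by dominated convergence. ∎

**Lemma A.4.** *In any dimension, if $K\equiv\tilde K$, $\tilde\ell=\ell$ and $\tilde k=k$, then $\tilde\sigma=\sigma$.*

*Proof.* The vectors $e_{x,t(x)}$ for distinct $x$ are linearly independent. Indeed, a nontrivial finite relation would hold for some $s>0$ and all $\omega$. Multiply it by $e^{t_*|\omega|^2}$, where $t_*$ is the least value of $t$ that occurs. This shows that a nonzero trigonometric polynomial tends to zero at infinity, which is impossible.

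By Equation (5), these vectors are eigenvectors of $A$, with eigenvalues $c(x)=\tilde\sigma(x)/\sigma(x)$. If $c>1$ somewhere, continuity gives distinct points $x_1,x_2,\dots$ with $c(x_n)\ge1+\varepsilon$. Gram–Schmidt then gives an orthonormal sequence $u_n$ with $\langle Au_n,u_n\rangle=c(x_n)$. But $\|Au_n\|\to1$, since $A^*A-I$ is compact. Hence $c\le1$. Exchanging the kernels gives $c\ge1$. ∎

### A.2 Proof of Theorem 3.3

By hypothesis, Equation (5) defines an operator on $H_0$ with $\|A\|^2\le C$. Extend it by zero on $H_0^\perp$. With $\mathbb C^*=\mathbb C\setminus\{0\}$, set

$$W=\big\{(z,t,\tilde t,c)\in D\times\mathbb C\times\mathbb C^*:\ Ae_{z,t}=c\,e_{z,\tilde t}\ \text{ a.e. for }d\omega\,\tilde\mu(ds)\big\}.$$

Integrate the defining identity against bounded, compactly supported functions of $(\omega,s)$. Both sides become holomorphic on $D\times\mathbb C\times\mathbb C^*$, so $W$ is analytic by (F1). It contains $w(x)=(x,t(x),\tilde t(x),c(x))$ for every $x\in\Omega$. Taking norms gives

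$$
|c|^2\,\tilde N(|y|,\tilde\tau)\le C\,N(|y|,\tau)\qquad\text{on }W.\tag{6}
$$

In particular, $\tilde\tau>0$ on $W$.

By Lemma A.1, there is a dense set of $x_0$ for which $w_0=w(x_0)$ lies on a component of dimension at least two. Fix such a point and write $w_0=(x_0,t_0,\tilde t_0,c_0)$. Let $X$ be the intersection of that component with $\{t=t_0\}$. By (F2), $X$ has no isolated points.

Fix $R>0$ with $2R^2<at_0$. Take any $b\in\mathbb R$ and $\kappa>0$ such that

$$
b-\kappa\tilde\tau\le\log\tilde N(R,\tilde\tau)\qquad\text{for all }\tilde\tau.\tag{7}
$$

For $\varepsilon>0$, consider the holomorphic function on $X$ given by

$$F=c^2e^{-\kappa\tilde t}\,(1+\tilde t)^{-\varepsilon}\exp\big(-\varepsilon(z-x_0)\cdot(z-x_0)\big).$$

We check the compactness hypothesis of Lemma A.2. On $X\cap\{|y|\le R\}$, Equation (6) and $\tilde M\ge1$ give

$$|c|^2e^{-\kappa\tilde\tau}\le C\,N(R,t_0)(2\tilde\tau)^{p/2}e^{-\kappa\tilde\tau},$$

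which is bounded. If moreover $|F|\ge\delta$, then $z$ and $\tilde t$ are bounded, and $|c|$ is bounded above and away from zero. These points therefore lie in a compact subset of $D\times\mathbb C\times\mathbb C^*$. Since $X$ is closed there, the hypothesis holds.

Where $|y|=R$, Equations (6) and (7) give $|F|\le Ce^{-b}N(R,t_0)e^{\varepsilon R^2}$. By Lemma A.2, the same bound holds at $w_0$. Letting $\varepsilon\to0$, we obtain

$$
c_0^2\,e^{b-\kappa\tilde t_0}\le C\,N(R,t_0).\tag{8}
$$

The function $\log\tilde N(R,\cdot):\mathbb R\to(-\infty,\infty]$ is convex by Hölder's inequality and lower semicontinuous by Fatou's lemma. If it is finite somewhere, it tends to $-\infty$ at $+\infty$, so all its affine minorants have negative slope. If it is identically infinite, every pair $(b,\kappa)$ satisfies Equation (7). In both cases it is the supremum of the minorants in Equation (7).

Taking this supremum in Equation (8) gives $c_0^2\tilde N(R,\tilde t_0)\le CN(R,t_0)$. This is Equation (2) at $x_0$, with $\rho=2R^2$.

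The left side of Equation (2) is lower semicontinuous in $x$, and the right side is continuous where $\rho<a\ell(x)^2$. So the inequality extends from the dense set to every $x$. The case $\rho=0$ is immediate. ∎

### A.3 Proof of Theorem 3.4

Clearly statement 3 implies 2, and 2 implies 1. Assume $K\equiv\tilde K$. By Lemma 2.1, both $CK-\tilde K$ and $C\tilde K-K$ are positive semidefinite for some $C$.

**Step 1: the lengthscales are proportional.** Theorem 3.3 gives $\tilde a\,\tilde t(x)\ge a\,t(x)$. So $\tilde k$ is holomorphic, and the theorem also applies with the kernels exchanged. Hence $\tilde a\,\tilde t(x)=a\,t(x)$. If $a<\infty$, this proves the claim.

Suppose that $a=\tilde a=\infty$, and put $\beta(x)=t(x)/\tilde t(x)$. The two inequalities show that $\log\tilde M(\beta(x)r)-\log M(r)$ is bounded in $r\ge0$, for each $x$. If $\beta(x)>\beta(x')$, convexity of $\log\tilde M$ gives

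$$\log\tilde M(\beta(x)r)-\log\tilde M(\beta(x')r)\ge\big(\beta(x)-\beta(x')\big)\,r\int s\,\tilde\mu(ds).$$

The right side is unbounded, a contradiction. So $\beta$ is constant.

After rescaling $(\tilde\ell,\tilde k)$, we may assume that $\tilde\ell=\ell$ and $\tilde a=a$. Let $A$ be the operator of Lemma 2.1 for this representation.

**Step 2: there is an escaping sequence with real $z$.** Consider the analytic set

$$W'=\{(z,t,c)\in D\times\mathbb C^*:\ e_{z,t}\in H_0,\ \ Ae_{z,t}=c\,e_{z,t}\text{ in }\tilde H\}.$$

On this set,

$$
|c|^2\,\frac{\tilde M(r)}{M(r)}=\|A\hat e_{z,t}\|^2\in[C^{-1},C].\tag{9}
$$

By Lemma A.1, $W'$ has a component $Y$ of dimension at least $\max(p,2)$ for which $Y_0=Y\cap\{y=0\}$ is nonempty.

Suppose that $Y_0$ is compact. Then the fibres of $z:Y\to\mathbb C^p$ over real points are compact, hence finite by (F3). By (F5), the set $z(Y_0)=z(Y)\cap\mathbb R^p$ is open in $\mathbb R^p$. It is also compact and nonempty, which is impossible.

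So $Y_0$ is not compact. It is closed in $D\times\mathbb C^*$, and Equation (9) keeps $c$ in a compact annulus on it. Therefore it contains points $w_n=(x_n,t_n,c_n)$ such that $(x_n,t_n)$ escapes.

**Step 3: the bases agree.** Fix $r_0\in(0,a)$. Along any escaping sequence in $W'$ with $r\le r_0$, the unit vectors $\hat e_{z,t}\in H_0$ tend weakly to zero by Lemma A.3. Since $A^*A-I$ is compact, it follows that

$$
|c|^2\,\tilde M(r)/M(r)\longrightarrow1\tag{10}
$$

along every such sequence. In particular, $|c_n|\to1$.

Fix $\varepsilon>0$ and $j\in\{1,-1\}$. The set $X_n=Y\cap\{t=t_n\}$ has no isolated points. Apply Lemma A.2 on it with

$$R^2=\frac{r_0\tau_n}{2},\qquad F=c^{2j}\exp\left(-\varepsilon\,\frac{(z-x_n)\cdot(z-x_n)}{\tau_n}\right).$$

The compactness hypothesis holds because Equation (9) bounds $|c|^{\pm1}$ uniformly on $\{r\le r_0\}$. We obtain points $(z_n',t_n,c_n')\in Y$ with $r=r_0$ and

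$$
|c_n|^{2j}\le|c_n'|^{2j}\exp\left(\frac{\varepsilon r_0}2-\varepsilon\,\frac{|\operatorname{Re}z_n'-x_n|^2}{\tau_n}\right).\tag{11}
$$

The same bounds on $|c|$ show that $|\operatorname{Re}z_n'-x_n|^2/\tau_n$ is bounded in $n$. It follows that $(z_n',t_n)$ escapes. Indeed, along a subsequence on which $t_n$ stays in a compact subset of the half-plane, $|x_n|\to\infty$, and so $|z_n'|\to\infty$.

Equation (10) now gives $|c_n'|^2\to M(r_0)/\tilde M(r_0)$. Let $n\to\infty$ and then $\varepsilon\to0$ in Equation (11). This gives $1\le(M(r_0)/\tilde M(r_0))^j$ for both signs $j$. Hence $M=\tilde M$ on $(0,a)$, and $\mu=\tilde\mu$ by uniqueness of Laplace transforms.

**Step 4: the variances agree.** This is Lemma A.4. ∎

### A.4 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* All SE and RQ bases have $k'(0)=-1$, so $b=1$ in Theorem 3.4. For RQ, the mixing measure has variance $1/\alpha$, so it determines $\alpha$. ∎

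*Proof of Theorem 3.2.* Suppose that two laws in the family are equivalent. Write each process as a latent GP $Z$ plus independent noise. For each $x$ in a countable dense set $S$, choose distinct points $x_i\to x$.

Under either law, the sample mean of the first $n$ observations at these points converges in probability to $Z(x)$. Their sample variance converges to the noise variance at $x$. Along a common subsequence, these limits hold almost surely under both laws. Therefore $\eta=\tilde\eta$, and the latent laws on $S$ are equivalent. By mean-square continuity and Lemma 2.1, they are equivalent on $\Omega$.

By Theorem 3.4, the mixing measures differ by a dilation. Both have their smallest atom at $1$, so $b=1$. The atoms determine $w_1,w_2,\beta$, and the gamma part determines $w_3,\delta,\alpha$. ∎

### A.5 Proof of Theorem 3.5

Here $H=\tilde H$ and $e_{z,t}(\omega)=e^{2i\omega z-t\omega^2}$. By Lemma A.4, it suffices to prove that $\tilde t=t$.

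**Continuation of $\tilde t$.** Continue $t$ along any path from $\Omega$ on which $\tau>0$, and put $\phi(z)=e_{z,t(z)}$. The identity theorem shows that $\phi(z)\in H_0$. It also shows that $e^{-2i\omega z}(A\phi(z))(\omega)$ is even in $\omega$. Write this function as $v_z(\omega^2)$. It is nonzero because $A$ is injective.

For $f\in C_c^\infty(0,\infty)$, the function $I_f(z)=\int v_z(\lambda)f(\lambda)\,d\lambda$ is holomorphic. On $\Omega$, integration by parts gives $I_{f'}=\tilde tI_f$. So the identities $I_{f'}I_h=I_{h'}I_f$ persist along the path, for all test functions $f,h$.

Near each point, choose $h$ with $I_h\ne0$ and set $\tilde t=I_{h'}/I_h$. Then $\partial_\lambda v_z=-\tilde t(z)v_z$ as distributions. Consequently

$$A\phi(z)=c(z)\,e_{z,\tilde t(z)},$$

where $c$ and $\tilde t$ are holomorphic, $c\ne0$ and $\tilde\tau>0$.

**Case 1.** The function $\tilde t$ is entire with positive real part, hence constant. By Equation (3), the function $\log|c(z)|-y^2(1/t-1/\tilde t)$ is bounded. Since $\log|c|$ is harmonic, averaging over large circles gives $\tilde t=t$.

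**Case 2.** We compare the Fubini–Study metrics of the two curves, as in Calabi (1953). Set

$$g=\frac{\|\phi\|^2\|\phi'\|^2-|\langle\phi',\phi\rangle|^2}{\|\phi\|^4}.$$

This is the variance of $2i\omega-t'\omega^2$ when $\omega$ is normal with mean $-y/\tau$ and variance $1/(4\tau)$. Thus

$$
g=\frac{|i+t'y/\tau|^2}{\tau}+\frac{|t'|^2}{8\tau^2}.\tag{12}
$$

Multiplying $\phi$ by a nonvanishing holomorphic function does not change $g$. So the corresponding quantity $\tilde g$ for $A\phi$ is given by Equation (12) with $\tilde t$ in place of $t$.

A unit vector in $\operatorname{span}(\phi,\phi')$ equals $\phi/\|\phi\|$ times a polynomial of degree at most two in $\sqrt\tau(\omega+y/\tau)$, with uniformly bounded coefficients. Its supremum norm is therefore $O(\tau^{1/4})$. Such vectors tend weakly to zero as $\tau\to0$. Compactness of $A^*A-I$ then gives

$$
\tilde g/g\to1\qquad\text{as }\tau\to0.\tag{13}
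$$

Use $t$ as a coordinate near $z_*$. Then $\tilde t$ is holomorphic on a half-disc in $\{\tau>0\}$. Near the middle of its diameter, $y$ and $t'$ are bounded away from zero, and $g\sim|t'|^2y^2/\tau^3$.

Put $q=d\tilde t/dt$. The gradient bound for the positive harmonic function $\tilde\tau$ gives $|q|\le2\tilde\tau/\tau$. By Equation (12), $\tilde g\le C'\tau^{-2}(1+1/\tilde\tau)$. Equation (13) now forces $\tilde\tau=O(\tau)$.

By Schwarz reflection, $\tilde t$ extends across this part of the diameter. There $q=\partial\tilde\tau/\partial\tau$, which is positive by Hopf's lemma. Substituting $\tilde\tau\sim q\tau$ into Equation (12) gives $\tilde g/g\to1/q$. So $q=1$ on a segment of the diameter, and $\tilde t-t$ is a purely imaginary constant. Continuing back to $\Omega$, where both functions are real, shows that the constant is zero.

**Meromorphic $t$.** Let $t$ be nonconstant, and let $U$ be the component of $\{\operatorname{Re}t>0\}$ that contains $\Omega$. If $\partial U$ were countable, its complement would be connected, and $U$ would be dense. Then $t$ would omit an open half-plane, contrary to Liouville's theorem.

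So $\partial U$ contains a point $z_*$ that is not a zero, pole or critical point of $t$. There $t$ is purely imaginary and nonzero. Since $t$ is real on the real line, $z_*$ is not real. Near $z_*$, the set $U$ contains a half-disc in the coordinate $t$. This gives the path required in condition 2. ∎

### A.6 Proofs of Theorems 4.1 and 4.2

In this subsection, a prime denotes evaluation at $x'$.

*Proof of Theorem 4.1.* For this base and $p=1$, Equation (1) equals $(t+t'+2(x-x')^2)^{-1/2}$ times a factor $f(x)f(x')$ with $f>0$. Direct calculation gives

$$t+t'+2(x-x')^2=4(1-xx')=\tfrac43(2-x)(2-x')(1-\psi\psi'),$$

$$\tilde t+\tilde t'+2(x-x')^2=4(1-xx')\,\frac{(2-x)(2-x')(2+\psi\psi')}{6(1-x)(1-x')}.$$

The prescribed variances determine the remaining factors. With $u=\psi\psi'$, we get

$$K=(1-u)^{-1/2}=\sum_{n\ge0}a_nu^n,\qquad \tilde K=(1-u)^{-1/2}\Big(\frac{2+u}3\Big)^{-1/2}=\sum_{n\ge0}b_nu^n.$$

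Here $a_n=4^{-n}\binom{2n}n$. Every $b_n$ is positive, because $\tilde K=\sqrt{3/2}\,(1-u/2-u^2/2)^{-1/2}$.

Write $((2+u)/3)^{-1/2}=\sum_jh_ju^j$. Then $h_j=O(2^{-j})$, $\sum_jh_j=1$ and $b_n=\sum_{j\le n}h_ja_{n-j}$. We have $a_n\asymp n^{-1/2}$, and $a_{n-j}/a_n=1+O(j/n)$ for $j\le n/2$. Hence $b_n/a_n=1+O(1/n)$.

By Lemma 2.1, independent centred Gaussian sequences with variances $(a_n)$ and $(b_n)$ have equivalent laws. The two GPs are their images under the same map $(\xi_n)\mapsto\sum_n\xi_n\psi^n$. This series converges almost surely, since $|\psi|\le1/2$ on $\Omega$. ∎

*Proof of Theorem 4.2.* We use the embedding of Calvo and Oller (1990). Put

$$G(x)=\begin{pmatrix}\Sigma(x)+4xx^\top&2x\\2x^\top&1\end{pmatrix}.$$

Schur complements give $\det G=\det\Sigma$ and

$$\det\frac{G+G'}2=\det\Big(\frac{\Sigma+\Sigma'}2+dd^\top\Big)=\det\Big(\frac{\Sigma+\Sigma'}2\Big)\big(1+2d^\top(\Sigma+\Sigma')^{-1}d\big).$$

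Hence

$$K_\Sigma=(\det G\,\det G')^{1/4}\det\big((G+G')/2\big)^{-1/2}.$$

This expression is unchanged if both matrices are inverted, or if both are conjugated by a fixed orthogonal matrix.

Let $J$ be the antisymmetric $4\times4$ matrix whose only nonzero entries above the diagonal are $J_{14}=J_{23}=1$. Put

$$U=\begin{pmatrix}L(x)&2x\\0&1\end{pmatrix},\qquad\Delta_h=\operatorname{diag}(1,h,h,1).$$

The matrix associated with $\Sigma_h$ is $G_h=U\Delta_hU^\top$. Multiplication shows that $U^\top JU=J$. Also, $J$ is orthogonal and commutes with $\Delta_h$. Therefore $G_h^{-1}=JG_{1/h}J^\top$, and the two kernels coincide. ∎
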